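# How Large an Eigengap Protects Spectral Bisection from Correct Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Joining points of the same class is a standard way to supply supervision to a spectral method, and it appears harmless. Bhaskara et al. (2024) proved that unnormalized spectral bisection tolerates such edges under either of two restrictions: an eigengap of at least $\sqrt n$, or a cap on the within-class edge probabilities. They asked whether the first can be lowered and the second removed. This paper settles both questions. Following Du, Sun and Li (2024), we view labels as a low-rank perturbation of a graph and trace their effect on other vertices by out-of-sample extension. Suppose crossing edges have probability $q$, with $nq=n^{\alpha+o(1)}$. For $0<\alpha<1/2$, the critical eigengap for exact recovery is
$$\frac{(1-2\alpha)^2}{2\alpha(2-3\alpha)}\,nq .$$
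For $\alpha\ge1/2$, every positive constant multiple of $nq$ suffices. Below the threshold we find the exact exponent of the worst-case number of mistakes, which is attained by adding one clique of correctly labeled vertices. We also remove the cap on edge probabilities, down to the information-theoretic threshold.

## 1 Introduction

Similarity graphs seldom follow a clean random model. Some parts of a class are denser than others, and practitioners add edges between points known to share a label. Semidefinite programs tolerate such changes (Feige and Kilian, 2001). Much less is known about spectral bisection, which splits the vertices by the signs of the second Laplacian eigenvector.

Bhaskara et al. (2024) studied two models. In the *deterministic clusters model*, an adversary builds both classes and may add further within-class edges after seeing the random crossing edges. Their guarantee needs a minimum degree and an eigengap of order $nq+\sqrt n$. In the *nonhomogeneous block model*, within-class probabilities vary in $[p,\bar p]$, and their guarantee needs $\bar p/(p-q)$ to be bounded. They posed the relaxation of these requirements as open problems. Both are instances of one question:

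> **RQ: How much separation does spectral bisection need to survive added same-class edges?**

Our starting point is the analysis of out-of-distribution detection by Du, Sun and Li (2024). They encode each label class as a rank-one addition to the adjacency matrix, and they embed outside points through their connections to the embedded data. In this picture, labels move points that carry no label. We ask how large the movement can become when the extension is applied repeatedly.

**An intuitive example.** Reveal the label of those vertices in one class that have slightly more crossing edges than average. Their embeddings merge at a point displaced by about $(nq)^{-1/2}$ toward the other class. Now attach to the labeled set a funnel of unlabeled layers of shrinking size. Each layer inherits the displacement of the larger one, multiplied by a constant greater than one. If the funnel is long enough, its tip lands beyond the other class. The eigengap limits the rate of amplification, and we prove that no graph amplifies at a better exponent than this funnel.

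The contributions are the following.

- We determine the sharp eigengap for the deterministic clusters model at polynomial densities, with no degree assumption (Theorems 1 and 2).
- We identify a range of densities in which recovery is exact before the labels are added and can fail afterward (Theorem 1).
- We prove exact recovery in the nonhomogeneous block model with no cap, down to the information-theoretic threshold (Theorem 3).

## 2 Problem Setup

The vertex set consists of two classes $V_+,V_-$ of size $m=n/2$, and $s=\mathbf 1_{V_+}-\mathbf 1_{V_-}$. Graphs are simple unless called weighted. A *within-class graph* has no edge between the classes. The *crossing graph* contains each pair in $V_+\times V_-$ independently with probability $q$. We write $B$ for this graph and for its adjacency matrix, $b=B\mathbf 1$ for its degrees, and $\mu=mq$ for their mean.

Let $L_G$ be the unnormalized Laplacian of $G$. A *Fiedler vector* $u$ minimizes $x^\top L_Gx/\|x\|_2^2$ over $x\perp\mathbf 1$. Spectral bisection makes
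$$\operatorname{err}(G)=\min_{\pm}\#\{v:\pm s(v)u(v)\le0\}$$
mistakes. Recovery is *exact* if $\operatorname{err}(G)=0$.

**Definition 1 (Deterministic clusters model).** An adversary fixes a within-class graph $F$. Then $B$ is drawn. After seeing $B$, the adversary chooses a within-class graph $J\supseteq F$. The algorithm receives $J\cup B$.

**Definition 2 (Nonhomogeneous block model without a cap).** All edges are independent. Crossing pairs have probability $q$, and each within-class pair has its own probability in $[p,1]$, where $p>q$.

Let $W=\{\mathbf 1,s\}^\perp$, with orthogonal projection $\Pi$. For a within-class graph $J$, define
$$\Gamma(J)=\min_{0\ne x\in W}\frac{x^\top L_Jx}{\|x\|_2^2}.$$
This is the smaller of the algebraic connectivities of the two classes, and adding edges cannot decrease it. The matrix $\mathbb E L_{F\cup B}$ has eigenvalue $0$ on $\mathbf 1$ and $2\mu$ on $s$, and it equals $L_F+\mu I$ on $W$. Its eigengap above $s$ is therefore
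$$\operatorname{gap}(F)=\Gamma(F)-\mu .$$

## 3 Analysis Framework

**Outline of the approach.** Same-class edges do not affect the usual $\ell_2$ perturbation bound, so any damage is confined to few vertices. We measure how far it can concentrate by passing from $\ell_2$ to $\ell_r$. The largest admissible $r$ determines the threshold.

### 3.1 Labels as a Graph Perturbation

Without augmentations, the label perturbation of Du et al. for a labeled subset $K$ of one class is a multiple of $\mathbf 1_K\mathbf 1_K^\top$. Its counterpart for simple graphs is the clique on $K$, which we denote by $\operatorname{Cl}(K)$. Whatever the within-class edges are, the Laplacian satisfies $Ls=2b\circ s$, where $\circ$ is the entrywise product. The following standard estimate is therefore insensitive to them.

**Lemma 1.** *Let $L$ be the Laplacian of a graph with nonnegative weights, and let $\bar\lambda=s^\top Ls/n$. Suppose $x^\top Lx\ge(\bar\lambda+\gamma)\|x\|_2^2$ on $W$, with $\gamma>0$. Then the Fiedler vector is unique up to scale and can be written $u=s+w$ with $w\in W$. If $\lambda$ is its eigenvalue, then*
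$$\|w\|_2\le\frac{\|\Pi Ls\|_2}{\gamma},\qquad 0\le\bar\lambda-\lambda\le\frac{\|\Pi Ls\|_2^2}{\gamma n}.$$

A mistake at $v$ requires $|w(v)|\ge1$. The eigenvalue equation reads
$$(L-\lambda)w=g,\qquad g:=(\lambda\mathbf 1-2b)\circ s. \tag{1}$$

### 3.2 Out-of-Sample Extension and Its Amplification

If $(L-\lambda)x=f$, then
$$x(v)=\frac{\sum_{v'\sim v}x(v')+f(v)}{\deg(v)-\lambda}. \tag{2}$$
For $f=0$ this is the out-of-sample extension for the unnormalized Laplacian. Its weights sum to more than one, so iterating it can amplify a displacement. To quantify the amplification, we associate with each $\rho>1$ the number
$$\sigma=\rho+\sqrt{\rho^2-\rho}>1,\qquad\text{so that}\qquad \rho=\frac{\sigma^2}{2\sigma-1}. \tag{3}$$

**Lemma 2 (Limit on amplification).** *Fix $\rho>1$ and $2\le r<2\sigma$, and let $\mu\ge\log^3n$. Suppose that, for a fixed $C_0$,*
$$\|B-\mathbb EB\|\le C_0\sqrt\mu,\qquad \|b-\mu\mathbf 1\|_\infty\le C_0\sqrt{\mu\log n}. \tag{4}$$
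*Let $\Gamma(J)\ge\rho\mu$ and $|\lambda-2\mu|\le\mu^{2/3}$. For large $n$, every $x\in W$ and $f=(L_{J\cup B}-\lambda)x$ satisfy*
$$\|x\|_r\le\frac{C}{\mu}\|f\|_r,\qquad \|x\|_\infty\le\frac C\mu\left(\mu^{-1/r}\|f\|_r+\|f\|_\infty\right),$$
*where $C$ depends only on $\rho,r,C_0$.*

## 4 Theoretical Results

We first treat deterministic clusters and then the nonhomogeneous model. Proofs are in Appendices B and C. "With high probability" means with probability $1-o(1)$.

### 4.1 The Sharp Eigengap for Deterministic Clusters

**Theorem 1 (Worst-case error).** *Fix $\rho>1$ and $\eta\in(0,1)$. Define $\sigma$ by (3), and let $\mu\ge\log^3n$.*

**(a)** *With high probability, every within-class graph $J$ with $\Gamma(J)\ge\rho\mu$ satisfies*
$$\operatorname{err}(J\cup B)\le n\mu^{-\sigma+\eta}.$$
*If $n\le\mu^{1+\sigma-\eta}$, then with high probability $\operatorname{err}(J\cup B)=0$ for all such $J$.*

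**(b)** *If $n\ge\mu^{1+\sigma+\eta}$, there is a fixed $F$ with $\Gamma(F)\ge\rho\mu$ such that, with high probability, some $K\subseteq V_-$ gives*
$$\operatorname{err}\big(F\cup\operatorname{Cl}(K)\cup B\big)\ge n\mu^{-\sigma-\eta}.$$
*Moreover, no threshold on the Fiedler vector of this graph separates the classes.*

**(c)** *If $n\le\mu^{1+2\sigma-\eta}$, then each fixed $F$ with $\Gamma(F)\ge\rho\mu$ has $\operatorname{err}(F\cup B)=0$ with high probability.*

Solving for the eigengap gives a more direct statement.

> **Theorem 2 (Theorem 1 in terms of the eigengap).** *Let $nq=n^{\alpha+o(1)}$ with $\alpha\in(0,1]$, and put*
> $$c_*(\alpha)=\frac{(1-2\alpha)^2}{2\alpha(2-3\alpha)}\quad(\alpha<1/2),\qquad c_*(\alpha)=0\quad(\alpha\ge1/2).$$
> *Fix $c>0$, and consider the adversaries in Definition 1 with $\operatorname{gap}(F)\ge c\,nq$. If $c>c_*(\alpha)$, spectral bisection is exact with high probability against all of them. If $c<c_*(\alpha)$, it fails with high probability against one of them.*

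**What the theorems say.**

1. *The $\sqrt n$ term and the degree condition are unnecessary.* For $\alpha<1/2$, the best earlier guarantee we know needs a gap of order $nq\log n$ (Section 5). The true requirement is a constant times $nq$, and the constant is explicit.
2. *The exponent $1/2$ is a limiting case.* The critical density is $\mu=n^{1/(1+\sigma)}$, and its exponent tends to $1/2$ as $\rho\downarrow1$.
3. *The transition is abrupt.* As $\mu$ crosses the critical density, the worst-case number of mistakes drops from roughly $\mu$ to zero.
4. *Correct labels can cause the failure.* When $\frac1{1+2\sigma}<\alpha<\frac1{1+\sigma}$, part (c) applies to the graph in part (b). That graph is recovered exactly until the clique is added.

**Worked values.**

| $\alpha$ | $1/10$ | $1/4$ | $1/3$ | $2/5$ | $\ge1/2$ |
|---|---|---|---|---|---|
| $c_*(\alpha)$ | $32/17$ | $2/5$ | $1/6$ | $1/16$ | $0$ |

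For example, a gap of $nq/6$ corresponds to $\rho=4/3$ and $\sigma=2$. At $nq=n^{1/4}$, one label clique can then raise the number of mistakes from zero to $n^{1/2-o(1)}$.

### 4.2 Removing the Cap on Edge Probabilities

The outcome changes when each class contains a random graph that the added edges cannot depend on.

**Theorem 3.** *Fix $\eta>0$, and suppose $p>q$ and $m(\sqrt p-\sqrt q)^2\ge(1+\eta)\log n$. Let $R$ be the block model graph with probabilities $p$ and $q$. For every fixed within-class graph $H$,*
$$\Pr[\operatorname{err}(R\cup H)>0]=O(n^{-\eta/2}+n^{-2}),$$
*uniformly in $H$. The same bound holds for every model in Definition 2.*

For $p,q=\Theta(\log n/n)$ the constant is optimal. Below it, no algorithm achieves exact recovery even when $H$ is empty (Abbe et al., 2016; Mossel et al., 2015). Taking $\eta=3$ gives the success probability $1-1/n$ used by Bhaskara et al., whenever $n(p-q)\ge C\sqrt{np\log n}$ for a large absolute constant $C$.

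## 5 Related Work

**Semirandom block models.** Semidefinite programming is robust to helpful changes and reaches the exact recovery threshold (Feige and Kilian, 2001; Hajek et al., 2016). Helpful changes do shift the threshold for weak recovery (Moitra et al., 2016). The closest work to ours is Bhaskara et al. (2024), whose first two open problems we answer. Their third concerns deletion of crossing edges and is not treated here. Yang and Ma (2026) study entrywise guarantees under added edges in ranking.

**Entrywise eigenvector analysis.** Deng et al. (2021) proved Theorem 3 for empty $H$ at logarithmic degrees, building on the leave-one-out method of Abbe et al. (2020). We combine that method with a maximum principle that absorbs $H$.

Boedihardjo et al. (2021) proved a deterministic bound that gives exact recovery when $\Gamma(J)\ge C\|b\|_\infty\log n$. They asked whether a constant ratio $\Gamma(J)/\|b\|_\infty$ could suffice. Theorem 1(b) shows that it cannot for any threshold rounding, including sweep cuts and 2-means.

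Lemma 2 uses the classical inequality of Stroock (1984) and Varopoulos (1985). Our funnel is a discrete version of a hyperbolic cusp, where the dependence of the spectrum on $r$ is well known (Davies et al., 1988).

**Labels in spectral methods.** Encoding labels as edges goes back at least to Kamvar et al. (2003), and out-of-sample extension to Bengio et al. (2003). Sun et al. (2023) analyzed labels as a low-rank perturbation. Du et al. (2024) combined this with out-of-sample extension to study points outside the labeled data. We use their viewpoint but none of their bounds. Fichtenberger et al. (2025) show how a tailored algorithm can benefit from noisy labels.

## 6 Conclusion

We determined how much separation protects spectral bisection from same-class edges. For deterministic clusters, the answer is set by the rate at which out-of-sample extension can amplify a small bias in a labeled set. For nonhomogeneous block models, no extra separation is needed.

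Some finer questions remain. For $\log^3n\le\mu=n^{o(1)}$, Theorem 1 shows that no constant multiple of $nq$ suffices, but it does not give the sharp growing factor. For $\alpha\ge1/2$ we do not treat gaps of size $o(nq)$. We also do not claim that Theorem 1(c) is sharp.

# Appendix

## A Notation and Standard Tools

Throughout, $n$ is large, logarithms are natural, and $\|\cdot\|$ is the operator norm. Positive constants $C,c$ may change from line to line and depend only on the fixed parameters. We use three standard results.

- **Spectral concentration** (Lei and Rinaldo, 2015, Theorem 5.2). Let $A$ be the adjacency matrix of an $n$-vertex graph with independent edges of probability at most $\pi$, where $n\pi\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{n\pi}$ with probability at least $1-n^{-3}$.
- **Bernstein's inequality.** A sum of independent centered variables, each bounded by $\beta$ and with total variance $\nu$, has absolute value at most $C(\sqrt{\nu\log n}+\beta\log n)$ with probability $1-O(n^{-3})$.
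- **Riesz–Thorin interpolation.** For $r\ge2$, $\|X\|_{r\to r}\le\|X\|^{2/r}\|X\|_{\infty\to\infty}^{1-2/r}$.

When $\mu\ge\log^3n$, we have $\log n\le\mu^{1/3}$ and $\sqrt{\mu\log n}\le\mu^{2/3}$. Also, $(\mathbb EB)x=0$ for $x\in W$.

## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1(a)

**Step 1: a good event.** Fix $r\in[2,2\sigma)$. With high probability, (4) holds together with
$$\|b-\mu\mathbf 1\|_r\le n^{1/r}\sqrt\mu\log\mu,\qquad |\bar\lambda-2\mu|\le\log\mu .$$
The first bound follows from $\mathbb E|b_v-\mu|^r\le C\mu^{r/2}$ and Markov's inequality. For the second, $\bar\lambda$ is $4/n$ times the number of crossing edges, so it has mean $2\mu$ and variance at most $4$. This event depends only on $B$.

**Step 2: estimates for all $J$.** Let $\Gamma(J)\ge\rho\mu$ and $L=L_J+\operatorname{diag}(b)-B$. By (4),
$$x^\top Lx\ge(\rho+1-o(1))\mu\|x\|_2^2\qquad(x\in W). \tag{5}$$
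Moreover, $\|\Pi Ls\|_2\le2\|(B-\mathbb EB)\mathbf 1\|_2\le C\sqrt{\mu n}$. Lemma 1 and the definition of $g$ give
$$\|w\|_2\le C\sqrt{n/\mu},\quad |\lambda-\bar\lambda|\le C,\quad |\lambda-2\mu|\le2\log\mu,\quad \|g\|_2\le C\sqrt{\mu n},\quad\|g\|_\infty\le C\mu^{2/3}. \tag{6}$$
Also $\|g\|_r\le Cn^{1/r}\sqrt\mu\log\mu$. Applying Lemma 2 to (1),
$$\|w\|_r\le Cn^{1/r}\frac{\log\mu}{\sqrt\mu},\qquad \|w\|_\infty\le C\Big(\frac n\mu\Big)^{1/r}\frac{\log\mu}{\sqrt\mu}+o(1). \tag{7}$$

**Step 3: conclusion.** Choose $r>2\sigma-\eta$. The number of mistakes is at most $\|w\|_r^r\le n\mu^{-\sigma+\eta}$. If $n\le\mu^{1+\sigma-\eta}$, then $(n/\mu)\mu^{-r/2}\le\mu^{-\eta/2}$, so $\|w\|_\infty=o(1)$. ∎

### B.2 Proof of Theorem 1(b)

**Step 1: the graph.** For small $\varepsilon>0$, put $\tau=\frac1{2\sigma}-\varepsilon$ and $\frac1r=\frac1{2\sigma}+\varepsilon$. Fix $\varepsilon$ so that
$$r\ge2,\qquad \frac r2>\sigma-\frac\eta3,\qquad \tau\Big(\sigma+\frac\eta3-\varepsilon\Big)>\frac12,\qquad(2\sigma+3)\varepsilon<\frac16. \tag{8}$$
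By (3), $4\tau(1-\tau)<1/\rho$. The ratio
$$\rho'=\frac{(\sqrt a-1)^2}{(a^\tau-1)(a^{1-\tau}-1)}$$
tends to $1/(4\tau(1-\tau))$ as $a\downarrow1$. Fix $a>1$ with $\rho'>\rho$, and set
$$D=\Big\lceil\frac{\mu}{(a^\tau-1)(a^{1-\tau}-1)}\Big\rceil,\qquad\Lambda=\mu\log\mu,\qquad N=n\mu^{-\sigma-\eta/3}.$$
The hypothesis gives $\mu\le\sqrt n$ and $N\ge\mu^{1+2\eta/3}\ge D$. Let $T$ be the largest integer with $a^TN\le n\mu^{-\varepsilon}$. Then $a^T\asymp\mu^{\sigma+\eta/3-\varepsilon}$.

Choose disjoint layers $S_0,\dots,S_T\subset V_-$ with $|S_j|=\lceil a^jN\rceil$. Call $U=S_0\cup\dots\cup S_{T-1}$ the *funnel* and $Y=V_-\setminus U$ the *bulk*. Thus $S_T\subset Y$ and $|U|+|S_T|\le Cn\mu^{-\varepsilon}$. The graph $F$ has three parts.

1. The class $V_+$ is a clique.
2. For $j<T$, each vertex of $S_{j+1}$ has exactly $D$ neighbors in $S_j$, assigned by running through $S_j$ cyclically. Each vertex of $S_j$ then has $aD+O(1)$ neighbors in $S_{j+1}$. Let $L_{\rm fun}$ be the Laplacian of these edges.
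3. The bulk carries a fixed graph whose Laplacian satisfies
$$\big\|L_Y-\Lambda\big(I_Y-\mathbf 1_Y\mathbf 1_Y^\top/|Y|\big)\big\|\le C\sqrt{\Lambda\log n}. \tag{9}$$

A graph satisfying (9) exists, because by Appendix A a random graph of density $\Lambda/|Y|$ has this property with high probability. Its algebraic connectivity is at least $\Lambda/2$, and its degrees are at most $2\Lambda$.

**Step 2: the eigengap.** For an edge between $v\in S_j$ and $v'\in S_{j+1}$,
$$(h(v)-h(v'))^2\ge(1-a^{-1/2})h(v)^2-(a^{1/2}-1)h(v')^2 .$$
Summing over edges, every $h$ supported on $U$ satisfies
$$h^\top L_{\rm fun}h\ge\big(D(\sqrt a-1)^2-O(1)\big)\|h\|_2^2\ge(\rho'-o(1))\mu\|h\|_2^2. \tag{10}$$
Now take any $h$ on $V_-$. Subtract a constant so that its mean on $Y$ is zero, and split it as $h_U+h_Y$. Let $\mathcal E=h^\top L_Fh$. Then
$$\|h_Y\|_2^2\le2\mathcal E/\Lambda,\qquad h_Y^\top L_{\rm fun}h_Y\le D\|h_Y\|_2^2=o(\mathcal E).$$
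The triangle inequality for the seminorm of $L_{\rm fun}$ gives $h_U^\top L_{\rm fun}h_U\le(1+o(1))\mathcal E$. By (10),
$$\|h\|_2^2\le\frac{(1+o(1))\mathcal E}{\rho'\mu}+\frac{2\mathcal E}\Lambda\le\frac{\mathcal E}{\rho\mu}.$$
Centering $h$ on all of $V_-$ can only decrease its norm. The clique on $V_+$ has algebraic connectivity $m$. Hence $\Gamma(F)\ge\rho\mu$.

**Step 3: the labels create a bias.** Define
$$Q=\{v\in Y:b_v\ge\mu+\sqrt\mu\},\qquad K=Q\cup S_T .$$
The variables $b_v$ with $v\in V_-$ are independent binomials with $q\to0$ and mean $\mu\to\infty$. By the central limit theorem and Chebyshev's inequality, $|Q|\ge n/20$ with high probability. By Bernstein's inequality and $|S_j|\ge\mu$, the average of $b$ on every layer is $\mu+O(\sqrt{\log n})$ with high probability.

We work on these events and on the event of B.1. Then (6) and (7) hold for $G=F\cup\operatorname{Cl}(K)\cup B$.

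Sum (1) over $K$. The edges inside $K$ cancel, so
$$\mathbf 1_K^\top\big(L_Y+L_{\rm fun}+\operatorname{diag}(b)-\lambda-B\big)w=\mathbf 1_K^\top g.$$
On $V_-$ we have $g(v)=2b_v-\lambda$. The right side is therefore at least
$$|Q|(2\sqrt\mu-2\log\mu)-|S_T|^{1/2}\|g\|_2\ge(1-o(1))\,n\sqrt\mu/10.$$
We estimate the left side using $\|w\|_2\le C\sqrt{n/\mu}$.

- Since $w\in W$, we have $\mathbf 1_Y^\top w=-\mathbf 1_U^\top w=O(n\mu^{-(1+\varepsilon)/2})$. By (9), $\mathbf 1_K^\top L_Yw=\Lambda\mathbf 1_K^\top w+o(n\sqrt\mu)$.
- The vector $L_{\rm fun}\mathbf 1_K$ has $O(n\mu^{-\varepsilon})$ nonzero entries, each $O(\mu)$. It contributes $o(n\sqrt\mu)$.
- By (4) and (6), $\mathbf 1_K^\top(\operatorname{diag}(b)-\lambda-B)w=-\mu\mathbf 1_K^\top w+O(n\mu^{1/6})$.

Thus $(\Lambda-\mu)\mathbf 1_K^\top w\ge n\sqrt\mu/20$. The average of $w$ on $K$ satisfies $\bar w_K\ge1/(10\sqrt\mu\log\mu)$.

A vertex $v\in K$ has $k_v\le3\Lambda$ neighbors outside $K$, and (1) at $v$ reads
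$$(|K|+k_v-\lambda)\,w(v)=|K|\bar w_K+\sum_{v'\sim v,\ v'\notin K}w(v')+g(v).$$
By Cauchy–Schwarz and (6), the last two terms are $O(\sqrt{n\log\mu})$. Since $|K|\ge n/20$ and $\mu\le\sqrt n$,
$$w(v)\ge\frac{1}{20\sqrt\mu\log\mu}\qquad(v\in K). \tag{11}$$
The same identity applies to the clique $V_+$, where $w$ has mean zero and each vertex has at most $2\mu$ outside neighbors. It gives
$$|w|\le C/\sqrt n\ \text{ on }V_+,\qquad\text{and hence}\qquad|Bw|\le C\ \text{ on }V_-. \tag{12}$$

**Step 4: the funnel amplifies the bias.** For $-1\le j\le T$, put
$$\psi_j=a^{-(1-\tau)j}\big(1-a^{-(1-2\tau)(T-j)}\big).$$
This is a combination of $a^{-(1-\tau)j}$ and $a^{-\tau j}$, with $\psi_T=0$. For $0\le j<T$, direct substitution gives
$$aD(\psi_j-\psi_{j+1})+D(\psi_j-\psi_{j-1})=D(a^\tau-1)(a^{1-\tau}-1)\psi_j=(\mu+O(1))\psi_j .$$
Let the vector $\psi$ equal $\psi_j$ on $S_j$ and vanish outside $U$. Then
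$$(L_F-\mu)\psi=\begin{cases}\kappa+O(1)&\text{on }S_0,\\ O(a^{-(1-\tau)j})&\text{on }S_j,\ 0<j<T,\\ -D\psi_{T-1}&\text{on }S_T,\\ 0&\text{elsewhere.}\end{cases}$$
Here $\kappa=D(\psi_{-1}-\psi_0)\asymp\mu$ and $\psi_{T-1}\asymp a^{-(1-\tau)T}$ are both positive.

No added edge touches $U$. On $U$, equation (1) therefore says
$$(L_F-\mu)w=g+Bw+\big((\lambda-\mu)\mathbf 1-b\big)\circ w .$$
By Step 3, the average of $g+Bw$ on each layer is $O(\log n)=O(\mu^{1/3})$. The last term is $O(\mu^{2/3}|w|)$ entrywise.

Let $\bar w_j$ and $z_j$ be the averages of $w$ and $|w|$ on $S_j$. Expand both sides of $w^\top(L_F-\mu)\psi=\psi^\top(L_F-\mu)w$ and divide by $\kappa|S_0|$. Since $\bar w_T>0$ by (11), we obtain
$$\bar w_0\ge c\,a^{\tau T}\bar w_T-C\sum_{j<T}a^{\tau j}\big(\mu^{-2/3}+\mu^{-1/3}z_j\big). \tag{13}$$
Hölder's inequality and (7) give
$$z_j\le|S_j|^{-1/r}\|w\|_r\le C(\mu^\varepsilon a^{T-j})^{1/r}\mu^{-1/2}\log\mu .$$
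We have $1/r=\tau+2\varepsilon$ and $a^T\le\mu^{\sigma+1}$. So the sum in (13) is at most
$$Ca^{\tau T}\big(\mu^{-2/3}+\mu^{-5/6+(2\sigma+3)\varepsilon}\log\mu\big)\le Ca^{\tau T}\mu^{-2/3},$$
where the last step uses (8). By (11) and (8),
$$\bar w_0\ge\frac{c\,\mu^{\tau(\sigma+\eta/3-\varepsilon)}}{\sqrt\mu\log\mu}\longrightarrow\infty .$$

**Step 5: counting mistakes.** Let $X=\{v\in S_0:w(v)\ge3\}$. Since $\bar w_0\ge4$,
$$N\le\sum_{v\in X}w(v)\le|X|^{1-1/r}\|w\|_r .$$
By (7) and (8), $\|w\|_r^r\le N\mu^{2\eta/3}$. As $r\ge2$, it follows that $|X|\ge N\mu^{-2\eta/3}=n\mu^{-\sigma-\eta}$.

On $X\subset V_-$ we have $u\ge2$, so all of $X$ is misclassified. Reversing the sign of $u$ gives $n-o(n)$ mistakes, by (6). Finally, $u=1+o(1)$ on $V_+$ by (12), while $V_-$ contains both negative values and values at least $2$. No threshold separates the classes. ∎

### B.3 Proof of Theorem 1(c)

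Choose $r\in[2,2\sigma)$ with $r>2\sigma-\eta/2$, and work on the event of B.1. We subtract the first-order response and apply Lemma 2 to the remainder.

**Step 1: the first-order response.** Let $M$ be the inverse of $L_F-\mu$ on $W$, extended by zero on $W^\perp$. It is deterministic and symmetric, with $\|M\|\le C/\mu$. For $e=(v,v')\in V_+\times V_-$, let $\xi_e=\mathbf 1_{\{v\}}-\mathbf 1_{\{v'\}}$. Put
$$g_0=2(\mu\mathbf 1-b)\circ s=-2\sum_e(B_e-q)\xi_e,\qquad y=Mg_0 .$$
For every $x$ we have $\sum_e(x^\top\xi_e)^2\le n\|x\|_2^2$. So each entry of $y$ is a sum of independent centered terms of size $O(1/\mu)$ with total variance $O(1/\mu)$. With high probability, $\|y\|_\infty\le C\sqrt{\log n/\mu}$.

Define $y^v$ in the same way, omitting the pairs that contain $v$. By (4), $\|y-y^v\|_2\le C\sqrt{\log n/\mu}$. The vector $y^v$ is independent of row $v$ of $B$. Conditional on $y^v$, Bernstein's inequality applies to that row. With high probability, for all $v$,
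$$|((B-\mathbb EB)y)(v)|\le C\sqrt{\mu\log n}\,\|y^v\|_\infty+C\sqrt\mu\,\|y-y^v\|_2\le C\log n .$$

**Step 2: the remainder.** We have $g-\Pi g_0=(\lambda-\bar\lambda)s$, and therefore
$$(L-\lambda)(w-y)=(\lambda-\bar\lambda)s-\big(b+(\mu-\lambda)\mathbf 1\big)\circ y+(B-\mathbb EB)y .$$
Every entry on the right is $O(\log n)$. Since $w-y\in W$, Lemma 2 gives
$$\|w-y\|_\infty\le C(n/\mu)^{1/r}\frac{\log n}{\mu}.$$
If $n\le\mu^{1+2\sigma-\eta}$, this is $O(\mu^{-\eta/(2r)}\log\mu)=o(1)$. Hence $\|w\|_\infty=o(1)$. ∎

### B.4 Proof of Theorem 2

The condition $\operatorname{gap}(F)\ge c\,nq$ means $\Gamma(F)\ge\rho\mu$ with $\rho=1+2c$. For small $\eta$, Theorem 1(a) gives exact recovery if $\alpha(1+\sigma)>1$, and Theorem 1(b) gives failure if $\alpha(1+\sigma)<1$.

For $\alpha\ge1/2$ the first case always holds. For $\alpha<1/2$, note that $\sigma^2/(2\sigma-1)$ is increasing for $\sigma>1$. So $\sigma-(1-\alpha)/\alpha$ has the same sign as
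$$\rho-\frac{(1-\alpha)^2}{\alpha(2-3\alpha)}=2\big(c-c_*(\alpha)\big).\qquad∎$$

### B.5 Proof of Theorem 3

A graph from Definition 2 can be generated as $R\cup H$ with $H$ independent of $R$. By conditioning on $H$, it suffices to treat a fixed $H$.

Put $d=m(p+q)$, $\gamma=m(p-q)$ and $I=m(\sqrt p-\sqrt q)^2$. Then
$$\gamma\ge I\ge\log n,\qquad\gamma^2\ge dI\ge d\log n. \tag{14}$$
Let $A$ be the adjacency matrix of $R$. Let $\bar A$ have entries $p$ within classes, including the diagonal, and $q$ across. Then $\bar A$ vanishes on $W$, and $E=A-\bar A$ satisfies $\|E\|\le C\sqrt d=o(\gamma)$ with probability $1-O(n^{-3})$. Write $d_v$ for the degree of $v$ in $R$, and put $t_v=d_v-2b_v$.

**Step 1: degree margins.** We claim that for some $c_0\in(0,1)$, with probability $1-O(n^{-\eta/2}+n^{-2})$,
$$c_0\gamma\le t_v\le C\gamma,\qquad d_v-2\mu\ge c_0\gamma\qquad\text{for all }v. \tag{15}$$
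The upper bound follows from Bernstein's inequality and (14).

For the lower bounds, let $y\ge1$ and $\varphi(y)=p(1/y-1)+q(y-1)$. The binomial generating function and the inequality $2\log y\le y-1/y$ show that both $\mathbb Ey^{-t_v}$ and $\mathbb Ey^{-(d_v-2\mu)}$ are at most $e^{1+m\varphi(y)}$. Each lower bound thus fails at $v$ with probability at most
$$\exp\big(1+m\varphi(y)+c_0\gamma\log y\big).$$
Take $y=\min\{\sqrt{p/q},y_0\}$ for a large constant $y_0$.

- If $y=\sqrt{p/q}$, then $m\varphi(y)=-I$ and $\gamma\log y\le\gamma(y-1)=(y+1)I$.
- Otherwise $m\varphi(y)\le-(1-2/y_0)mp$ and $\gamma\log y\le y_0mp$, with $mp\ge I$.

For large $y_0$ and then small $c_0$, the probability in both cases is at most
$$\exp\big(1-(1-2/y_0-c_0(y_0+1))I\big)\le e\,n^{-1-\eta/2}.$$
A union bound proves (15).

**Step 2: leaving one vertex out.** Let $L$ be the Laplacian of $R\cup H$. Fix $v$, and let $P=\{v'\ne v:\{v,v'\}\notin H\}$. Obtain a weighted Laplacian $L^v$ from $L$ by giving each pair $\{v,v'\}$ with $v'\in P$ the weight $\bar A_{vv'}$. It is independent of row $v$ of $A$.

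We have $L\succeq L_R$ and $L^v\succeq L_{R^v}$, where $R^v$ is $R$ with *all* pairs at $v$ given their expected weights. Both $R$ and $R^v$ have degrees at least $2\mu+c_0\gamma-1$. Their adjacency matrices are within $C\sqrt d$ of $\bar A$ in operator norm. Their crossing degree vectors are therefore within $C\sqrt{dn}$ of $\mu\mathbf 1$ in $\ell_2$, and their values of $\bar\lambda$ are $2\mu+O(\sqrt d)$.

So Lemma 1 applies to $L$ and $L^v$ with gap $c_0\gamma/2$. It gives Fiedler vectors $u=s+w$ and $u^v=s+w^v$, with eigenvalues $\lambda$ and $\lambda^v$, such that
$$\|w\|_2,\ \|w^v\|_2\le C_1\sqrt{dn}/\gamma=o(\sqrt n),\qquad d_v-\lambda\ge c_0\gamma/2. \tag{16}$$
Set $w^v=0$ whenever $L^v$ has no unique Fiedler vector of this form and size. Then $w^v$ is always a function of $L^v$.

Fix a small $\varepsilon\in(0,1)$. In the rest of the proof, $C$ does not depend on $\varepsilon$. Let $z$ be a fixed vector with $\|z\|_\infty\le1$ and $\|z\|_2\le C_1\sqrt{dn}/\gamma$. For $\theta=3\log n/(\varepsilon\gamma)\le3/\varepsilon$, (14) gives
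$$\log\mathbb E\exp\Big(\pm\theta\sum_{v'\ne v}E_{vv'}z(v')\Big)\le p\,\theta^2e^\theta\|z\|_2^2=O_\varepsilon\Big(\frac{d^2\log^2n}{\gamma^4}\Big)=O_\varepsilon(1).$$
The sum therefore exceeds $\varepsilon\gamma$ in absolute value with probability $O_\varepsilon(n^{-3})$. Apply this, conditionally on $L^v$, to $z=w^v/(1+\|w^v\|_\infty)$ and to its restriction to $P$.

Write $h=\|u\|_\infty\ge1$ and $\delta=\|w-w^v\|_2$, so that $1+\|w^v\|_\infty\le3h+\delta$. Outside a further event of probability $O(n^{-2})$, for every $v$ and for both $P'=P$ and $P'=\{v':v'\ne v\}$,
$$\Big|\sum_{v'\in P'}E_{vv'}w(v')\Big|\le\varepsilon\gamma(3h+\delta)+C\sqrt d\,\delta. \tag{17}$$
By Bernstein's inequality we may also assume that $\sum_{v'\in P}E_{vv'}$ and $\sum_{v'\in P}E_{vv'}s(v')$ are $O(\gamma)$.

**Step 3: bounding $Aw$.** Let $Z=L-L^v$. The entry of $Zu$ at $v$ is $\sum_{v'\in P}E_{vv'}(u(v)-u(v'))$. Its entry at $v'\in P$ is $E_{vv'}(u(v')-u(v))$, and all other entries vanish. By Step 2,
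$$\|Zu\|_2\le C\gamma h+(\varepsilon+o(1))\gamma\delta .$$
Next, consider the identity
$$(L^v-\lambda^v)(u-u^v)=(\lambda-\lambda^v)u-Zu .$$
Its inner product with $u^v$, together with (16), gives $|\lambda-\lambda^v|\,\|u\|_2\le2\|Zu\|_2$. Its inner product with $u-u^v\in W$ then gives $(c_0\gamma/2)\delta\le3\|Zu\|_2$. For small $\varepsilon$, it follows that $\delta\le Ch$.

Now $Aw=Ew$, and the diagonal of $E$ contributes at most $2h$ to each entry. So (17) yields
$$\|Aw\|_\infty\le(C\varepsilon+o(1))\gamma h. \tag{18}$$

**Step 4: a maximum principle absorbs $H$.** Let $x=s\circ u$. Since $H$ has no crossing edges, the eigenvalue equation at $v$ is
$$(d_v-\lambda)x(v)+\sum_{v':\{v,v'\}\in H\setminus R}\big(x(v)-x(v')\big)=t_v+s(v)(Aw)(v).$$
At a vertex maximizing $|x|$, the sum is zero or has the sign of $x(v)$. By (15), (16) and (18),
$$(c_0/2)h\le C+(C\varepsilon+o(1))h .$$
Hence $h\le C$ for small $\varepsilon$. At a vertex minimizing $x$, the sum is nonpositive, so
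$$(d_v-\lambda)x(v)\ge\big(c_0-C\varepsilon-o(1)\big)\gamma>0$$
for small $\varepsilon$. Thus $x>0$ everywhere, and recovery is exact. ∎

## C Proofs of the Necessary Lemmas

### C.1 Proof of Lemma 1

Since $s\perp\mathbf 1$, we have $\lambda\le\bar\lambda$, so no minimizer lies in $W$. As $W$ has codimension one in $\mathbf 1^\perp$, the minimizing eigenspace is a line. It contains a unique vector $s+w$ with $w\in W$.

Take inner products of $(L-\lambda)(s+w)=0$ with $w$ and with $s$. This gives
$$\gamma\|w\|_2^2\le w^\top(L-\lambda)w=-w^\top\Pi Ls=n(\bar\lambda-\lambda).$$
Both bounds follow from Cauchy–Schwarz. ∎

### C.2 Proof of Lemma 2

**Step 1: reduction to $L_J$.** Assume $x\ne0$. Inequality (5) uses only (4) and $\Gamma(J)\ge\rho\mu$. It gives
$$\|x\|_2\le C\|f\|_2/\mu\le Cn^{1/2-1/r}\|f\|_r/\mu .$$
Write
$$L_Jx=\mu x+f+\zeta,\qquad\zeta=\big((\lambda-\mu)\mathbf 1-b\big)\circ x+(B-\mathbb EB)x. \tag{19}$$
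Since $\|B-\mathbb EB\|_{\infty\to\infty}\le3\mu$, interpolation gives
$$\|\zeta\|_r\le C(\mu^{2/3}+\mu^{1-1/r})\|x\|_r=o(\mu)\|x\|_r .$$

**Step 2: the $\ell_r$ bound.** The function $c_r=4(r-1)/r^2$ decreases for $r\ge2$ and equals $1/\rho$ at $r=2\sigma$. We can therefore fix $k$ so large that
$$c_1:=c_r\rho(1-2/k^2)-1>0 .$$
Put $\theta=k\|x\|_2/\sqrt n$, so that $\theta n^{1/r}\le C\|f\|_r/\mu$. Define $y=(x-\theta\mathbf 1)_+$ and $z=y^{r/2}$, with powers taken entrywise. The support of $z$ has at most $n/k^2$ vertices. Cauchy–Schwarz on each class gives $\|\Pi z\|_2^2\ge(1-2/k^2)\|z\|_2^2$.

For $t\ge t'\ge0$, applying Cauchy–Schwarz to $\int_{t'}^t\xi^{r/2-1}d\xi$ gives the Stroock–Varopoulos inequality
$$(t-t')\big(t^{r-1}-t'^{\,r-1}\big)\ge c_r\big(t^{r/2}-t'^{\,r/2}\big)^2 .$$
If $x(v)\ge x(v')$, then $x(v)-x(v')\ge y(v)-y(v')\ge0$. Summing over the edges of $J$,
$$(y^{r-1})^\top L_Jx\ge c_r\,z^\top L_Jz\ge c_r\rho\mu\|\Pi z\|_2^2\ge(1+c_1)\mu\|y\|_r^r .$$
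On the support of $y$ we have $x=y+\theta$. By (19) and Hölder's inequality, the left side is at most
$$\mu\|y\|_r^r+\|y\|_r^{r-1}\big(\mu\theta n^{1/r}+\|f\|_r+\|\zeta\|_r\big).$$
Hence $\|y\|_r\le C\|f\|_r/\mu+o(1)\|x\|_r$. The same argument applies to $y'=(-x-\theta\mathbf 1)_+$. Since $\|x\|_r\le\theta n^{1/r}+\|y\|_r+\|y'\|_r$, we conclude that $\|x\|_r\le C\|f\|_r/\mu$.

**Step 3: the entrywise bound.** Testing $L_J$ on $\Pi\mathbf 1_{\{v\}}$ shows that $v$ has degree at least $\rho\mu(1-1/m)$ in $J$. In $J\cup B$ we therefore have $\deg(v)\ge(\rho+1-o(1))\mu$, and so $\deg(v)-\lambda\ge c\deg(v)$. Because the graph is simple, Hölder's inequality in the extension formula (2) gives
$$|x(v)|\le\frac{\deg(v)^{1-1/r}\|x\|_r+|f(v)|}{c\deg(v)}\le C\mu^{-1/r}\|x\|_r+\frac{C\|f\|_\infty}{\mu}.$$
Combining this with Step 2 completes the proof. ∎
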